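# SECOND-ORDER VARIATIONS AND $C^1$ RELAXATION FOR CONTROL SYSTEMS UNDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the second-order variations of a state constrained control system are derivatives of a path of feasible trajectories. The dynamics are continuously differentiable in the state, the control sets are compact, an inward pointing condition holds, and the initial set is convex and transversal to the state constraint. The velocity sets need not be convex. We prove that every second-order variation is the expansion of a $C^1$ path of feasible trajectories, and that every $C^1$ path of relaxed feasible trajectories is a $C^1$ limit of paths of ordinary ones. Both statements fail in $C^{1,\gamma}$ for every $\gamma>0$, and the second fails for two parameters, even for smooth systems without state constraints. Over this class of systems, relaxation of $d$-parameter families thus holds in the $C^s$ topology exactly when $s<1$ or $s=d=1$.

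2020 *Mathematics Subject Classification:* 49J45, 49K15, 49J53, 34A60.
*Key words:* second-order tangents, relaxation, state constraints, chattering.

**1. Introduction.** This paper concerns the regularity of the paths along which the variations of a control system are realized. Consider first a subset $C$ of a Banach space and a point $\bar c\in C$. A vector $w$ belongs to the second-order adjacent set $T_C^{\flat(2)}(\bar c,y)$ when there are points $c_h\in C$ with

$$c_h=\bar c+hy+h^2w+o(h^2),\qquad h\to0+. \tag{1}$$

No relation is required between the points $c_h$ for different $h$. This suffices for necessary optimality conditions, but it gives no way of moving inside $C$. If $C$ is a smooth manifold, then $y$ and $2w$ are the velocity and acceleration of a smooth curve in $C$. For a general closed set, no continuous choice of $c_h$ need exist.

Frankowska, Hoehener and Tonon [5] base their second-order maximum principle on the case where $C$ is the set $\mathcal S$ of trajectories of

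$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t),\qquad x(0)\in K_0,\qquad x(t)\in K\quad\forall\,t\in[0,1], \tag{2}$$

with the uniform norm. They show that the solutions $(y,w)$ of a second-order variational inclusion satisfy (1). Their proof uses relaxation for each $h$ separately, so the resulting trajectories have no regularity in $h$.

We ask *how smooth the path $h\mapsto x_h\in\mathcal S$ can be made, and whether $2w$ is a second derivative*. The question is already nontrivial for $\dot x\in\{-1,1\}$. Moving a switching time produces paths such as $h\mapsto|\cdot-h|$, which are not differentiable in the uniform norm.

The closest results on relaxation concern continuous dependence on a parameter. They include Gamkrelidze's chattering lemma [10], continuous selections of solution sets [3], the continuous Filippov–Ważewski theorem of Fryszkowski and Rzeżuchowski [9], and extremal selections with a continuous flow [2]. Relaxation of a single trajectory under state constraints is treated in [6, 7]. Gromov's convex integration [11, §2.4] does control derivatives in the parameters, but for open relations, whereas our velocity sets are closed and may have empty interior. In finite dimensions, Lewis, Nicolae and Tian [12] construct $C^1$ feasible paths in amenable and prox-regular sets. To our knowledge, relaxation for closed velocity sets has not been studied in differentiable topologies.

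Our assumptions are (H), (IPC) and (CQ) of Section 2. They say mainly that $f$ is $C^1$ in $x$, that $U(t)$ is compact, that the inward pointing condition of [5] holds, and that $K_0$ is convex and transversal to $K$. Under them we prove the following.

- Every second-order variation is realized, in the sense of (1), by a $C^1$ path in $\mathcal S$. The same holds for expansions of any order (Theorem 5.3 and Corollary 5.4).
- Every $C^1$ family of relaxed feasible trajectories, indexed by a cube, is a uniform limit of $C^1$ families in $\mathcal S$ with bounded derivatives. For one parameter, the derivatives converge too (Theorem 5.1).

No regularity of the underlying controls is assumed. Both results are sharp. For a smooth system, a second-order variation may be realized by no $C^{1,\gamma}$ path, whatever $\gamma>0$. For real-analytic systems, relaxation can fail in every $C^{1,\gamma}$ for one parameter, and in $C^1$ for two parameters (Theorems 6.2 and 6.4).

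The obstruction is that one velocity may be produced by several relaxed controls with different Jacobians $f_x$. This is also the situation addressed by the pointwise condition of [5, Cor. 5.11]. A smooth path of trajectories can then force the controls to jump. We average the controls over the parameter, at a scale that grows with time. The error in the derivative is governed by $\int|D(\sigma\kappa(\sigma))|\,d\sigma$, where $\kappa$ is the averaging kernel, and in dimension one this integral can be made arbitrarily small.

The paper is organized as follows. Section 2 contains the assumptions and preliminary facts. Section 3 replaces relaxed controls that are smooth in the parameter by ordinary controls. Section 4 constructs such relaxed controls by averaging. The main theorems are proved in Section 5, and their sharpness in Section 6.

**2. Preliminaries.** Let $X=C([0,1];\mathbb R^n)$, with the uniform norm $\|\cdot\|$. We write $B$ for the closed unit ball of a Euclidean space and $e_i$ for the basis vectors. A *family* is a map $h\mapsto x_h$ from a subset of $\mathbb R^d$ into $X$, and a *path* is a family with $d=1$. Regularity of a family always refers to this $X$-valued map. Dots denote derivatives in time, and primes derivatives in $h$.

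The sets $K,K_0\subset\mathbb R^n$ are closed and nonempty. The Clarke tangent cone to $K$ at $x$ is $C_K(x)$, and $N^1_K(x)$ is the set of unit vectors in its polar cone. Put
$$\widetilde F(t,x)=f(t,x,U(t)),\qquad F(t,x)=\operatorname{co}\widetilde F(t,x).$$
Let $\mathcal S$ be the set of solutions of (2), and $\mathcal S^{rel}$ the set of solutions of $\dot x\in F(t,x)$ under the same constraints on $x$. We assume:

**(H)** (a) $U$ is measurable, with nonempty compact values in a Euclidean space. The map $f$ is measurable in $t$, and $f$, $f_x$ are continuous in $(x,u)$.

(b) There is $a_1\in L^1$ with $|f(t,x,u)|\le a_1(t)(1+|x|)$ for $u\in U(t)$. For each $R>0$ there is $k_R\in L^1$ with $|f_x(t,x,u)|\le k_R(t)$ for $|x|\le R$, $u\in U(t)$.

(c) $\widetilde F$ is bounded near every point of $[0,1]\times\partial K$.

**(IPC)** For each $(t,x)\in[0,1]\times\partial K$ there is a null set $Z\subset[0,1]$ with the following property, the limits being taken as $(s,y)\to(t,x)$, $s\notin Z$. If $v\in\operatorname{Limsup}\widetilde F(s,y)$ and $\max_{\mathbf n\in N_K^1(x)}\langle\mathbf n,v\rangle\ge0$, then some $w\in\operatorname{Liminf}F(s,y)$ satisfies $\max_{\mathbf n\in N_K^1(x)}\langle\mathbf n,w-v\rangle<0$.

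**(CQ)** $K_0$ is convex, and for each $x\in K_0\cap K$ there is $b\in K_0$ with $b-x\in\operatorname{int}C_K(x)$.

Condition (IPC) is the one used in [5], following [6]. Condition (CQ) holds for every convex $K_0\subset\operatorname{int}K$, but it excludes a fixed initial point on $\partial K$. If $K=\mathbb R^n$, then (H)(c) and (IPC) are void.

Let $\mathcal G$ be the set of *relaxed fields* $g(t,x)=\sum_j\alpha_j(t)f(t,x,u_j(t))$. Here the sum is finite, the $u_j$ are measurable selections of $U$, and the $\alpha_j\ge0$ are measurable with sum one. If $x\in X$, every measurable selection of $F(t,x(t))$ equals $g(t,x(t))$ a.e. for some $g\in\mathcal G$; see [1, Ch. 8].

Let $\omega_R(t,\cdot)$ be the supremum over $u\in U(t)$ of the moduli of continuity of $f_x(t,\cdot,u)$ on $RB$. By dominated convergence,

$$\int_0^1\omega_R(t,\sigma)\,dt\to0\qquad\text{as }\sigma\to0+. \tag{3}$$

We also use the following standard fact. If $x_i\to x$ uniformly, the $x_i$ are absolutely continuous, and the $\dot x_i$ are integrably bounded, then

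$$\int_0^t\beta\dot x_i\,ds\to\int_0^t\beta\dot x\,ds\quad\text{uniformly in }t,\qquad\forall\,\beta\in L^\infty. \tag{4}$$

**Lemma 2.1.** *The set $\mathcal O=\{(x,v)\mid x\in K,\ v\in\operatorname{int}C_K(x)\}$ is open in $K\times\mathbb R^n$. For each compact $\mathcal C\subset\mathcal O$ there is $\varepsilon_0>0$ such that $x'+\varepsilon v\in\operatorname{int}K$ whenever $(x,v)\in\mathcal C$, $x'\in K$, $|x'-x|\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$.*

P r o o f. By [13, Thm. 2], $(x,v)\in\mathcal O$ if and only if there is $\varepsilon>0$ with $x'+[0,\varepsilon](v+\varepsilon B)\subset K$ for all $x'\in K\cap(x+\varepsilon B)$. This condition is open, and a finite cover of $\mathcal C$ gives the second assertion. □

**Definition.** Let $\bar x\in\mathcal S$, let $y,w$ be absolutely continuous, and put $z_h=\bar x+hy+h^2w$. The pair $(y,w)$ is a *second-order variation* at $\bar x$ if, as $h\to0+$:

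(i) $\operatorname{dist}(\dot z_h(t),F(t,z_h(t)))=o(h^2)$ for a.e. $t$;

(ii) $\operatorname{dist}(\dot{\bar x}(t)+h\dot y(t),F(t,\bar x(t)+hy(t)))\le a_2(t)h^2$ a.e., for some $a_2\in L^1$ and all small $h$;

(iii) $\operatorname{dist}(z_h(0),K_0)=o(h^2)$ and $\operatorname{dist}(z_h,C([0,1];K))=o(h^2)$.

In the notation of [5], this means $y\in\mathcal V^{(1)}(\bar x)$ and $w\in\mathcal V^{(2)}(\bar x,y)$.

**Theorem 2.2** ([5, Thm. 3.3]). *Assume* (H) *and* (IPC)*, and let $(y,w)$ be a second-order variation at $\bar x$. Suppose $h_i\to0+$ and $a_i=z_{h_i}(0)+o(h_i^2)\in K_0\cap K$. Then there are $x_i\in\mathcal S$ with $x_i(0)=a_i$ and $\|x_i-z_{h_i}\|=o(h_i^2)$.*

**Definition.** A *$\delta$-kernel* is an even probability density $\kappa\in C_c^\infty(\mathbb R^d)$ such that

$$\int\big(|\partial_i\kappa(\sigma)|+|\partial_i(\sigma\kappa(\sigma))|\big)\,d\sigma\le\delta,\qquad i=1,\dots,d. \tag{5}$$

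The $\delta$-kernels form a convex set, which is nonempty for large $\delta$. The next lemma is the source of the difference between one and several parameters.

**Lemma 2.3.** *If $d=1$, then $\delta$-kernels exist for every $\delta>0$.*

P r o o f. Fix an even density $\kappa_1\in C_c^\infty(\mathbb R)$ and let $\kappa_\rho(\sigma)=\rho^{-1}\kappa_1(\sigma/\rho)$. Then $\partial_\sigma(\sigma\kappa_\rho)=-\rho\,\partial_\rho\kappa_\rho$. Take the logarithmic average
$$\kappa=\frac1N\int_1^{\exp N}\kappa_\rho\,\frac{d\rho}{\rho}.$$
It satisfies $\partial_\sigma(\sigma\kappa)=(\kappa_1-\kappa_{\exp N})/N$ and $\|\partial_\sigma\kappa\|_1\le\|\partial_\sigma\kappa_1\|_1/N$. Hence (5) holds for large $N$. □

**3. Chattering with a smooth parameter.** In this section we ignore the constraints. Fix an integer $p\ge1$ and assume (H)(a),(b). If $p\ge2$, assume also that the derivatives of $f$ in $x$ up to order $p$ are continuous in $(x,u)$ and have bounds of the same kind as $f_x$.

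Let $\Omega\subset\mathbb R^d$ be open. A *smooth relaxed family* on $\Omega$ consists of the solutions $x_h$ of

$$\dot x=\sum_{j\ge1}\alpha_j(t,h)f(t,x,u_j(t)),\qquad x(0)=a(h), \tag{6}$$

where $a\in C^p$ and the $u_j$ are measurable selections of $U$. The *weights* $\alpha_j\ge0$ have sum one, are measurable in $t$ and are $C^\infty$ in $h$. On each compact subset of $\Omega$, only finitely many weights are nonzero, and each of their derivatives in $h$ is bounded uniformly in $t$. Such a family is $C^p$, and its derivatives solve the differentiated equations.

**Theorem 3.1.** *Let $x_h$ be a smooth relaxed family and let $\tau:\Omega\to(0,\infty)$ be continuous. There is a $C^p$ family $\tilde x_h$ of solutions of $\dot x=f(t,x,u)$, $u(t)\in U(t)$, such that $\tilde x_h(0)=a(h)$ and*
$$\|D_h^l(\tilde x_h-x_h)\|\le\tau(h)\qquad\forall\,h\in\Omega,\quad 0\le l\le p.$$

The proof combines fast oscillations, as in [10, 11], with the almost orthogonal increments familiar from convex integration, for instance [4].

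P r o o f. *Step 1.* Fix $i\ne j$ and $\chi\in C_c^\infty(\Omega;[0,1])$, and set

$$\alpha^N=\alpha+\operatorname{sign}(\sin2\pi Nt)\,\chi(h)\,\alpha_i\alpha_j\,(e_i-e_j). \tag{7}$$

These are again weights. They equal $\alpha$ outside $\operatorname{supp}\chi$, and a weight that vanishes remains zero. We claim that the corresponding families $x^N$ converge to $x$ uniformly on $\Omega$, with their derivatives up to order $p$.

It suffices to consider a sequence $h_N\to h$ in $\operatorname{supp}\chi$. Each coefficient $D_h^l\alpha^N(\cdot,h_N)$ converges weakly\* in $L^\infty$ to $D_h^l\alpha(\cdot,h)$. The derivatives of $x^N$ of orders $0,\dots,p$ at $h_N$ solve the differentiated system. Its right-hand side is a finite sum of these coefficients times Carathéodory functions of the unknowns, and its equation of order $l\ge1$ is linear once the lower orders are known.

By Gronwall's lemma, these solutions are bounded and have integrably bounded time derivatives. Every uniform cluster point solves the limit system, which has only one solution. This proves the claim.

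Similarly, for any fixed weights $\alpha^*$, the product $(\alpha^N-\alpha,\alpha^*)_{L^2(0,1)}$ tends to zero uniformly in $h$.

*Step 2.* Choose countably many functions $\chi$ whose level sets $\{\chi=1\}$ cover $\Omega$. List the triples $(i,j,\chi)$ so that each occurs infinitely often. Starting from $\alpha^{(0)}=\alpha$, apply (7) to the successive triples to obtain $\alpha^{(m)}=\alpha^{(m-1)}+\Delta_m$. By Step 1 we can choose $N$ at each stage so that, for all $h$, $l\le p$ and $m'<m$,

$$\|D_h^l(x_h^{(m)}-x_h^{(m-1)})\|\le2^{-m}\tau(h),\qquad |(\Delta_m,\alpha^{(m')})_{L^2}|\le2^{-m}. \tag{8}$$

Then $x^{(m)}$ converges to a $C^p$ family $\tilde x$ with the required estimates.

Fix $h$. We have $\|\alpha^{(m)}\|_2\le1$ and
$$\|\alpha^{(m)}\|_2^2\ge\|\alpha^{(m-1)}\|_2^2+\|\Delta_m\|_2^2-2^{1-m}.$$
So the norms $\|\alpha^{(m)}\|_2$ converge and $\Delta_m\to0$ in $L^2$. For $m>m'$, (8) gives
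$$\|\alpha^{(m)}-\alpha^{(m')}\|_2^2\le\|\alpha^{(m)}\|_2^2-\|\alpha^{(m')}\|_2^2+2^{1-m'}.$$
Hence $\alpha^{(m)}(\cdot,h)$ has a limit $\tilde\alpha$ in $L^2$, and $\tilde x_h$ solves (6) with the weights $\tilde\alpha$.

Each pair $i\ne j$ is used infinitely often with $\chi(h)=1$. Since $\Delta_m\to0$, we get $\tilde\alpha_i\tilde\alpha_j=0$ a.e. Thus at almost every time exactly one weight equals $1$, and $\tilde x_h$ is an ordinary trajectory. □

**Remark 3.2.** Suppose that $a(h)\in K_0$ and $x_h([0,1])\subset\operatorname{int}K$ for all $h$. Taking $\tau(h)$ smaller than the distance from $x_h([0,1])$ to $\mathbb R^n\setminus K$ gives $\tilde x_h\in\mathcal S$. So nonconvexity causes no loss of regularity when the relaxed controls are smooth in the parameter.

**4. Averaging of feasible trajectories.** In this section and the next we assume (H), (IPC) and (CQ), and take $p=1$. Averaging may move a trajectory out of $K$, so we first construct an inward correction that dominates the averaging error.

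A *push* is a tuple $P=(\lambda,b,\beta,\nu)$, where $\lambda\ge0$, $b\in K_0$, $\beta\ge0$ is bounded and measurable, and $\nu\in\mathcal G$. For $x\in\mathcal S^{rel}$ put
$$\zeta_{P,x}(t)=\lambda(b-x(0))+\int_0^t\beta(s)\big(\nu(s,x(s))-\dot x(s)\big)\,ds.$$
For fixed $x$ these functions form a convex cone. For fixed $P$ they depend continuously on $x$, by (4).

**Definition.** Let $\ell\ge0$ be integrable and let $r\ge1$ be smooth on $[0,1]$. Put $m(t)=1+\int_0^t\ell r\,ds$. The pair $(P,r)$ is *$\ell$-inward at $x$* if, for all $t$,

$$|\zeta_{P,x}(t)|+m(t)<r(t),\qquad \zeta_{P,x}(t)+m(t)B\subset\operatorname{int}C_K(x(t)). \tag{9}$$

This property persists if $\ell$ is decreased. By Lemma 2.1 it also persists at all points of $\mathcal S^{rel}$ close to $x$. The next lemma is a robust form of the inward trajectories used to prove normality of the maximum principle; see [6, 8].

**Lemma 4.1.** *For every $x\in\mathcal S^{rel}$ and every integrable $\ell\ge0$, there is an $\ell$-inward pair at $x$.*

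P r o o f. *Step 1.* Fix $T$ with $x(T)\in\partial K$, and let $q(v)=\max_{\mathbf n\in N^1_K(x(T))}\langle\mathbf n,v\rangle$. This function is sublinear and $1$-Lipschitz, and $\operatorname{int}C_K(x(T))=\{q<0\}$. We claim that there is $c>0$ such that, for all $(s,y)$ near $(T,x(T))$ with $s\notin Z$ and all $v\in F(s,y)$,
$$q(v)\le-c\qquad\text{or}\qquad q(w-v)\le-c\ \text{ for some }w\in F(s,y).$$

Otherwise there are $(s_i,y_i)\to(T,x(T))$ and $v_i\in F(s_i,y_i)$ for which both alternatives fail with $c=1/i$. Write $v_i=\sum_{j=0}^n\lambda_{ij}v_{ij}$ as a convex combination of points of $\widetilde F(s_i,y_i)$. By (H)(c), we may assume $\lambda_{ij}\to\lambda_j^*$ and $v_{ij}\to v_j^*$.

Since $q(\sum_j\lambda_j^*v_j^*)\ge0$, some $j$ has $\lambda_j^*>0$ and $q(v_j^*)\ge0$. By (IPC) there are $w_i\in F(s_i,y_i)$ with $w_i\to w^*$ and $q(w^*-v_j^*)<0$. The points $v_i+\lambda_{ij}(w_i-v_{ij})\in F(s_i,y_i)$ then satisfy the second alternative for large $i$, a contradiction.

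*Step 2.* Let $\tilde\ell=\exp(\|\ell\|_1)\,\ell$ and $\mathcal E_\zeta(t)=\int_0^t\tilde\ell\,|\zeta|\,ds$. Call $\zeta=\zeta_{P,x}$ *good* at $t$ if
$$\zeta(t)+\mathcal E_\zeta(t)B\subset\operatorname{int}C_K(x(t)).$$
We show that some $\zeta$ is good on $[0,1]$. The good times of a given $\zeta$ form an open set, and by (CQ) some $\zeta$ is good at $0$. Therefore
$$T=\sup\{t\mid\text{some }\zeta\text{ is good on }[0,t]\}>0.$$
It suffices to find a $\zeta$ that is good on $[0,T+\tau]\cap[0,1]$ for some $\tau>0$. This is immediate if $x(T)\in\operatorname{int}K$, since then $C_K(x(t))=\mathbb R^n$ near $T$.

Let $x(T)\in\partial K$. Take $q,c$ from Step 1 and a local bound $M$ for $F$. Put
$$V=\{v\mid q(v)\le-c/4,\ |v|\le2M+c\},\qquad I=[T-\tau,T+\tau]\cap[0,1].$$
Using Lemma 2.1, choose $\tau\in(0,T)$ so small that Step 1 and the bound $M$ apply along $x$ on $I$, and
$$2M\int_I\tilde\ell\le c/2,\qquad x(T-\tau)+\tau V\subset\operatorname{int}K,\qquad V\subset\operatorname{int}C_K(x(t))\quad\forall\,t\in I.$$

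The set $E=\{s\in[T-\tau,T]\mid q(\dot x(s))>-c\}$ has positive measure, since otherwise $x(T)\in x(T-\tau)+\tau V$. On $E$, select measurably $w(s)\in F(s,x(s))$ with $q(w(s)-\dot x(s))\le-c$. Define
$$\zeta^1(t)=\int_{E\cap[0,t]}(w-\dot x)\,ds,\qquad\mu(t)=|E\cap[0,t]|.$$
Then $\zeta^1$ comes from a push and vanishes before $I$. On $I$ we have $q(\zeta^1)\le-c\mu$, $|\zeta^1|\le2M\mu$ and $\mathcal E_{\zeta^1}\le c\mu/2$. Hence
$$\zeta^1(t)+\big(\mathcal E_{\zeta^1}(t)+c\mu(t)/4\big)B\subset\mu(t)V\qquad\forall\,t\in I.$$

Choose $T'<T$ with $\mu(T')>0$, and $\zeta^0$ good on $[0,T']$. Since $\mathcal E$ is sublinear and $C_K$ is a convex cone, $\zeta^0+\Lambda\zeta^1$ is good on $[0,T']$ for all $\Lambda>0$. It is also good on $[T',\max I]$ as soon as $\Lambda c\mu(T')/4\ge\|\zeta^0\|+\mathcal E_{\zeta^0}(1)$.

*Step 3.* Let $\zeta$ be good on $[0,1]$. By compactness, after multiplying $\zeta$ by a large constant,
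$$\zeta(t)+\big(\mathcal E_\zeta(t)+2\exp\|\ell\|_1\big)B\subset\operatorname{int}C_K(x(t))\qquad\forall\,t.$$
Let $r$ solve $r(t)=2+|\zeta(t)|+\int_0^t\ell r\,ds$. Then $|\zeta|+m=r-1$, and Gronwall's lemma gives $m\le2\exp\|\ell\|_1+\mathcal E_\zeta$. Thus (9) holds. It remains true when $r$ is replaced by a close enough smooth approximation. □

We now describe the averaging. The following data are *fixed*:

- A $C^1$ family $z$ near $h_0\in\mathbb R^d$, with $\bar x:=z_{h_0}\in\mathcal S^{rel}$. We write $Y(t)=D_hz_{h_0}(t)$ and choose $L\ge\max_t|Y(t)|$.
- A radius $R$ such that every solution of $\dot x\in F(t,x)$ with $|x(0)-\bar x(0)|\le1$ stays in $RB$. We put $k=k_R$.
- Finitely many $\delta$-kernels $\kappa_j$ supported in $AB$, where $A\ge1$.
- For the same indices, pairs $(P_j,r_j)$ that are $\ell$-inward at $\bar x$, where $\ell=(1+LA)k$. We write $P_j=(\lambda_j,b_j,\beta_j,\nu_j)$ and $A^*=1+A\max_j\|r_j\|$.

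The following data are *variable*:

- A point $h$, and smooth functions $\varepsilon>0$ and $\psi_j\ge0$ near $h$, with $\sum_j\psi_j=1$.
- A *sample* of trajectories $\xi_\eta\in\mathcal S^{rel}$ and fields $g^\eta\in\mathcal G$ with $\dot\xi_\eta=g^\eta(t,\xi_\eta)$. It is defined for $|\eta-h|\le A^*\varepsilon(h)$ and is constant on the pieces of a finite Borel partition.

Put $r=\sum_j\psi_j(h)r_j(t)$, $\kappa=\sum_j\psi_j(h)\kappa_j$ and $\rho=\varepsilon(h)r$. Define
$$\phi(t,h,\eta)=\rho^{-d}\kappa\Big(\frac{h-\eta}{\rho}\Big),\qquad G_h(t,x)=\int\phi\,g^\eta(t,x)\,d\eta,\qquad a_h=\int\phi(0,h,\eta)\,\xi_\eta(0)\,d\eta,$$
and let $x_h$ solve

$$\dot x=G_h(t,x)+\varepsilon\sum_j\psi_j\beta_j(t)\,(\nu_j-G_h)(t,x),\qquad x(0)=a_h+\varepsilon\sum_j\psi_j\lambda_j(b_j-a_h). \tag{10}$$

The same formulas, with the same sample, define $x_{h'}$ for $h'$ near $h$. Finally, set

$$\vartheta=|h-h_0|+\varepsilon+|\nabla\varepsilon|+\varepsilon\sum_j|\nabla\psi_j|+\frac1\varepsilon\sup_{|\eta-h|\le A^*\varepsilon}\|\xi_\eta-z_\eta\|, \tag{11}$$

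where all functions are evaluated at $h$.

**Proposition 4.2.** *There is $\vartheta_0>0$, depending only on the fixed data, with the following property. If $\vartheta\le\vartheta_0$, then* (10) *is a smooth relaxed family near $h$, with $x_h(0)\in K_0$ and $x_h([0,1])\subset\operatorname{int}K$. Moreover,*

$$\|x_h-z_h\|\le A^*\varepsilon(h),\qquad\|\partial_ix_h-Ye_i\|\le\Gamma\delta\quad(i=1,\dots,d), \tag{12}$$

*where $\Gamma=1+(1+L)\|k\|_1\exp\|k\|_1$.*

P r o o f. The symbols $O$ and $o$ refer to $\vartheta\to0$ and are uniform in the variable data. For small $\varepsilon$, both right-hand sides in (10) are convex combinations. So (10) is a smooth relaxed family and $x_h(0)\in K_0$. For small $\vartheta$, the trajectories $x=x_h$ and $\xi_\eta$ stay in $RB$. Fix $i$ and write $\partial$ for the total derivative in $h_i$.

*Step 1: the weights.* Since $\kappa$ is an even density, $\phi$ has mass $1$ and barycenter $h$. Differentiating these two identities, we have

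$$\int\phi\,d\eta=1,\quad\int\phi\,(\eta-h)\,d\eta=0,\quad\int\partial\phi\,d\eta=0,\quad\int\partial\phi\,(\eta-h)\,d\eta=e_i. \tag{13}$$

With $\sigma=(h-\eta)/\rho$,

$$\partial\phi=\rho^{-d-1}(\partial_i\kappa)(\sigma)+\rho^{-d}\Big[\sum_j\partial\psi_j\,\kappa_j(\sigma)-\frac{\partial\rho}\rho\operatorname{div}(\sigma\kappa(\sigma))\Big]. \tag{14}$$

By (11), the second term has norm $o(1/\varepsilon)$ in $L^1(d\eta)$. Since the $r_j\ge1$ are smooth, both $\chi=\phi$ and $\chi=\varepsilon\,\partial\phi$ satisfy $\int(|\chi|+|\chi_t|)\,d\eta=O(1)$ uniformly in $t$.

For these $\chi$ and a bounded measurable family $V_\eta\in X$, define
$$\mathcal I_\chi[V](t)=\int\chi(t,\eta)V_\eta(t)\,d\eta-\int_0^t\!\!\int\chi_t(s,\eta)V_\eta(s)\,d\eta\,ds.$$
Then $\|\mathcal I_\chi[V]\|=O(\sup_\eta\|V_\eta\|)$. If $V$ takes finitely many values, all absolutely continuous, integration by parts gives
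$$\mathcal I_\chi[V](t)=\int\chi(0,\eta)V_\eta(0)\,d\eta+\int_0^t\!\!\int\chi\,\dot V_\eta\,d\eta\,ds.$$

Because $z$ is $C^1$, (11) implies

$$\xi_\eta=z_h+Y(\eta-h)+o(\varepsilon)\quad\text{in }X,\qquad|\eta-h|\le A^*\varepsilon. \tag{15}$$

The moments in (13) do not depend on $t$, so $\chi_t$ annihilates affine functions of $\eta$. Consequently $\pi:=\mathcal I_\phi[\xi]$ satisfies

$$\pi=z_h+o(\varepsilon),\qquad\partial\pi=\varepsilon^{-1}\mathcal I_{\varepsilon\partial\phi}[\xi]=Ye_i+o(1),\qquad\pi(0)=a_h. \tag{16}$$

*Step 2: feasibility.* Write (10) as

$$x(t)=\pi(t)+\int_0^tD(s)\,ds+\varepsilon\sum_j\psi_j\tilde\zeta_j(t), \tag{17}$$

where
$$D=\int\phi\,\big[g^\eta(s,x)-g^\eta(s,\xi_\eta)\big]\,d\eta,\qquad\tilde\zeta_j(t)=\lambda_j(b_j-a_h)+\int_0^t\beta_j\,(\nu_j-G_h)(s,x)\,ds.$$
By (15), $|D|\le k\,(|x-z_h|+LA\varepsilon r+o(\varepsilon))$. Also $\tilde\zeta_j=O(1)$. Gronwall's lemma gives $\|x-z_h\|=O(\varepsilon)$, so $x\to\bar x$. Since $G_h(\cdot,x)-\dot x\to0$ in $L^1$, (4) yields $\tilde\zeta_j=\zeta_{P_j,\bar x}+o(1)$.

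Put $\zeta=\sum_j\psi_j\zeta_{P_j,\bar x}$ and $m(t)=1+\int_0^t\ell r\,ds$. By convexity, $\zeta,m,r$ satisfy (9) at $\bar x$. The function $\Delta=|x-z_h-\varepsilon\zeta|/\varepsilon$ satisfies
$$\Delta(t)\le o(1)+\int_0^tk\,(\Delta+|\zeta|+LAr)\,ds.$$
Since $k(m+|\zeta|+LAr)\le\ell r$, it follows that
$$\Delta(t)-m(t)\le-1+o(1)+\int_0^tk\,(\Delta-m)\,ds.$$
By Gronwall's lemma, $\Delta\le m-1/2$ for small $\vartheta$. In particular

$$|x(t)-z_h(t)|\le\rho(t,h), \tag{18}$$

which proves the first estimate in (12). As $\|\xi_h-z_h\|=o(\varepsilon)$, we also get
$$x(t)\in\xi_h(t)+\varepsilon\big(\zeta(t)+m(t)B\big).$$
The pairs $(\bar x(t),v)$ with $v\in\zeta(t)+m(t)B$, taken over all $t$ and all convex weights $(\psi_j)$, form a fixed compact subset of $\mathcal O$. Moreover $\xi_h(t)\in K$ and $\xi_h\to\bar x$. Lemma 2.1 gives $x(t)\in\operatorname{int}K$.

*Step 3: the derivative.* Let $v=\partial x_h$ and differentiate (17). In the last term, $\partial(\varepsilon\psi_j)\,\tilde\zeta_j=o(1)$, and
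$$\varepsilon\,\partial\tilde\zeta_j=-\varepsilon\lambda_j\partial a_h+\varepsilon\int_0^t\beta_j(\nu_j-G_h)_x\,v\,ds-\int_0^t\beta_j\int\varepsilon\,\partial\phi\;g^\eta(s,x)\,d\eta\,ds.$$
The first two terms are $O(\varepsilon)(1+\|v\|)$, by (16). In the third, $g^\eta(s,x)=\dot\xi_\eta+O(\varepsilon k)$, and (13) allows us to subtract $\dot{\bar x}$. That integral therefore equals
$$\mathcal I_{\varepsilon\partial\phi}[V]+O(\varepsilon),\qquad V_\eta(t)=\int_0^t\beta_j(\dot\xi_\eta-\dot{\bar x})\,ds,$$
which is $o(1)$ by (4). So the last term of (17) contributes $o(1)(1+\|v\|)$.

To differentiate $D$, put $J_\eta=g_x^\eta(s,x(s))$, so that $|J_\eta|\le k$. Then
$$\partial D=\int\partial\phi\,\big[g^\eta(s,x)-g^\eta(s,\xi_\eta)\big]\,d\eta+\int\phi\,J_\eta v\,d\eta.$$
By (3) and (15), the bracket equals $J_\eta\big(x-z_h+Y(h-\eta)\big)$, up to an error whose supremum over $\eta$ is $o(\varepsilon)$ in $L^1(ds)$. Insert (14) and substitute $\eta=h-\rho\sigma$. Up to $o(1)$ in $L^1(ds)$, this gives
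$$\partial D=\int J_{h-\rho\sigma}\Big[\partial_i\kappa(\sigma)\,\frac{x-z_h}{\rho}+Y\,\partial_i(\sigma\kappa(\sigma))+\kappa(\sigma)\,(v-Ye_i)\Big]\,d\sigma.$$
By (5) and (18), the right-hand side has norm at most $k\,\big((1+L)\delta+|v-Ye_i|\big)$. Using (16) and Gronwall's lemma, we conclude that
$$\|v-Ye_i\|\le\exp\|k\|_1\,\big[(1+L)\delta\|k\|_1+o(1)(1+\|v\|)\big].$$
This implies the second estimate in (12) for small $\vartheta$. □

**5. Differentiable relaxation and second-order variations.** Let $Q=[-1,1]^d$.

**Theorem 5.1** (Differentiable relaxation). *Assume* (H), (IPC) *and* (CQ)*, and let $z:Q\to\mathcal S^{rel}$ be $C^1$. There are $C^1$ families $x^N:Q\to\mathcal S$ that converge uniformly to $z$ and are bounded in $C^1(Q;X)$. If $d=1$, they can be chosen to converge to $z$ in $C^1(Q;X)$.*

P r o o f. Choose $R$ and $L$ suitable for all $z_h$, $h\in Q$. This fixes $\Gamma$. Replacing $z_h$ by $z_{\lambda h}$, with $\lambda<1$ close to $1$, we may assume that $z$ is defined and feasible near $Q$. This does not change $R$ or $L$.

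Take a $\delta$-kernel supported in $AB$, $A\ge1$, and let $\ell=(1+LA)k$. By Lemma 4.1 and compactness, there are finitely many pairs $(P_j,r_j)$ and a smooth partition of unity $(\psi_j)$ near $Q$, such that $(P_j,r_j)$ is $\ell$-inward at $z_h$ whenever $h\in\operatorname{supp}\psi_j$.

Use this one kernel for all $j$, and let $\varepsilon$ be a small constant. Let $\xi_\eta$ be the value of $z$ at the point obtained by rounding $\eta$ down to the grid $\varepsilon^2\mathbb Z^d$. Define $x_h$ by (10).

At each $h_0\in Q$, apply Proposition 4.2 with the indices $j$ for which $h_0\in\operatorname{supp}\psi_j$. Here $\vartheta=|h-h_0|+O(\varepsilon)$, so its conclusions hold on a fixed neighborhood of $h_0$ for all small $\varepsilon$. Shrink this neighborhood so that $\|\partial_iz_h-\partial_iz_{h_0}\|\le\delta$ on it, and take a finite cover of $Q$. We obtain a smooth relaxed family near $Q$, starting in $K_0$ and staying in $\operatorname{int}K$, with
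$$\|x_h-z_h\|=O(\varepsilon),\qquad\|\partial_ix_h-\partial_iz_h\|\le(\Gamma+1)\delta.$$

Apply Theorem 3.1 and Remark 3.2 with $\tau\le\varepsilon$. Letting $\varepsilon\to0$ proves the first assertion. If $d=1$, Lemma 2.3 allows $\delta$ to be arbitrarily small. □

**Remark 5.2.** If $z_h(0)\in\operatorname{int}K$ for all $h$, then the construction (10) can keep the initial states of the family being averaged. Indeed, the pushes of Lemma 4.1 can then be taken with $\lambda=0$. Replacing $a_h$ by $z_h(0)$ changes $\pi$ by $o(\varepsilon)$ and $\partial\pi$ by $o(1)$, which does not affect the proof.

**Theorem 5.3** (Realization by $C^1$ paths). *Assume* (H), (IPC) *and* (CQ)*. Let $z$ be a $C^1$ path in $X$ defined near $0$, with $z_0\in\mathcal S$. Suppose that for some $l\ge1$,*
$$\operatorname{dist}(z_h,\mathcal S^{rel})=o(h^l)\qquad\text{as }h\to0+.$$
*Then there is a $C^1$ path $x:[0,h_1)\to\mathcal S$ with $x_0=z_0$, $x_0'=z_0'$ and $\|x_h-z_h\|=o(h^l)$.*

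P r o o f. For each small $\eta>0$ there is $\xi\in\mathcal S^{rel}$ with
$$\|\xi-z_\eta\|<\operatorname{dist}(z_\eta,\mathcal S^{rel})+\eta^{l+1}.$$
This inequality persists for nearby $\eta$. Hence there is a sample $(\xi_\eta,g^\eta)$, taking finitely many values on compact sets of positive parameters, with $\|\xi_\eta-z_\eta\|=o(\eta^l)$.

For $j\ge1$ take a $(1/j)$-kernel $\kappa_j$ supported in $[-A_j,A_j]$, where $1\le A_1\le A_2\le\cdots$. Take also a pair $(P_j,r_j)$ that is $(1+LA_{j+1})k$-inward at $z_0$. Proposition 4.2 applies at $h_0=0$ to the two indices $j,j+1$, with $\delta=1/j$ and $A=A_{j+1}$. Denote its constants by $\vartheta_j$ and $A_j^*$. The constant $\Gamma$ does not depend on $j$.

Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For decreasing positive sequences $c_j$ and $h_j\le1$, with $h_{j+1}\le h_j/4$, put
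$$\psi_j(h)=\chi(h/h_j)-\chi(h/h_{j+1}),\qquad\varepsilon(h)=h^l\sum_jc_j\psi_j(h).$$
Near $[h_{j+1},h_j]$ only $\psi_j$ and $\psi_{j+1}$ can be nonzero, and their sum is $1$. On this interval,
$$c_{j+1}h^l\le\varepsilon\le c_jh^l,\qquad\varepsilon+|\varepsilon'|+\varepsilon\sum_i|\psi_i'|\le Cc_j,$$
where $C$ depends only on $l$ and $\chi$.

First choose the $c_j$ so that $Cc_j\le\vartheta_j/2$ and $A_j^*c_j\le1/(2j)$. Then the parameters $\eta$ in (11) lie in $[h/2,3h/2]$. Next choose the $h_j$ so small that
$$h+\frac1{c_{j+1}h^l}\sup_{h/2\le\eta\le3h/2}\|\xi_\eta-z_\eta\|\le\frac{\vartheta_j}2\qquad\text{for }0<h\le h_j.$$
Thus $\vartheta\le\vartheta_j$ on $[h_{j+1},h_j]$. Formula (10) defines a smooth relaxed family on $(0,h_1)$, starting in $K_0$ and staying in $\operatorname{int}K$, with
$$\|x_h-z_h\|\le h^l/j,\qquad\|x_h'-z_0'\|\le\Gamma/j\qquad\text{for }h_{j+1}\le h<h_j.$$

Apply Theorem 3.1 and Remark 3.2 with $\tau(h)\le h^{l+1}$, and extend the resulting path by $x_0=z_0$. It is continuous at $0$ and its derivative tends to $z_0'$, so it is $C^1$ on $[0,h_1)$. □

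**Corollary 5.4.** *Assume* (H), (IPC) *and* (CQ)*, and let $\bar x\in\mathcal S$. If $w\in T_{\mathcal S}^{\flat(2)}(\bar x,y)$, and in particular if $(y,w)$ is a second-order variation at $\bar x$, then there is a $C^1$ path in $\mathcal S$ with*
$$x_h=\bar x+hy+h^2w+o(h^2).$$

P r o o f. Apply Theorem 5.3 with $z_h=\bar x+hy+h^2w$ and $l=2$. For a second-order variation, its hypothesis follows from Theorem 2.2 once we find initial points in $K_0\cap K$.

By (iii), there are $a\in K_0$ and $a^*\in K$, both within $o(h^2)$ of $z_h(0)$. Let $b$ be given by (CQ) at $\bar x(0)$. By Lemma 2.1, for a large constant $C$ and small $h$, the point $a+C|a-a^*|(b-a)$ belongs to $K_0\cap K$. It equals $z_h(0)+o(h^2)$. □

**Remark 5.5.** The case $l=1$ shows that every vector $y$ in the adjacent cone to $\mathcal S$ at $\bar x$ is the initial velocity of a $C^1$ path in $\mathcal S$. Suppose that a $C^1$ Mayer cost $\varphi$ satisfies $\langle\nabla\varphi(\bar x(1)),y(1)\rangle<0$. Then the cost is strictly decreasing along an initial part of this path.

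**Remark 5.6.** Lipschitz continuity in $x$, which suffices in [5], is not enough for Corollary 5.4. Take $K=K_0=\mathbb R^2$, $\dot x_1=0$ and $\dot x_2=g(x_1)$, where $g(\sigma)=\sigma^3\sin(\sigma^{-2})$. Then $(e_1,0)$ is a second-order variation at $0$. A $C^1$ path with initial velocity $e_1$ could be parametrized by $x_1$, and this would make $g'$ continuous at $0+$.

**6. Sharpness of the results.** In this section $K=K_0=\mathbb R^n$, so (IPC) and (CQ) hold. Let $\sigma:[0,1]\to[0,1]$ be smooth. Consider the following system in $\mathbb R^6$, with controls $(\theta,v_1,v_2,v_3)\in[0,1]^3\times\{-1,1\}$:

$$\begin{aligned}
\dot x_1&=0,&\dot x_4&=\theta x_2,\\
\dot x_2&=(1-\theta)(x_1-\sigma(t))+v_1+\sin^2x_6,\qquad&\dot x_5&=(1-\theta)x_3,\\
\dot x_3&=-\theta(x_1-\sigma(t))+v_2,&\dot x_6&=x_1v_3.
\end{aligned} \tag{19}$$

It satisfies (H). For $h\in[0,1]$ the constant function $he_1$ is a relaxed trajectory. It is obtained with $v_3=0$ and
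$$(\theta,v_1,v_2)=\begin{cases}(1,0,h-\sigma(t))&\text{if }h\ge\sigma(t),\\(0,\sigma(t)-h,0)&\text{if }h<\sigma(t).\end{cases}$$
For $h=0$ it is an ordinary trajectory.

The control $\theta$ jumps at $h=\sigma(t)$. This has no effect on the state while $x_2=x_3=0$. Along ordinary trajectories with $x_1\neq0$, however, the term $\sin^2x_6$ is positive almost everywhere. The next lemma shows that this matters however small the term is.

**Lemma 6.1.** *For $0<\gamma\le1$ and $M>0$ there is a constant $C$ with the following property. Let $\sigma\equiv\sigma_0>0$ on a closed interval $I$, and let $0<W_0\le1$. Let $x_h$, $|h|\le2W_0$, be a $C^1$ path of trajectories of* (19) *with first component $\sigma_0+h$. Suppose that its derivative is $\gamma$-Hölder with constant $M$, and that its second and third components are everywhere smaller than $W_0^{1+\gamma/2}$ in absolute value. Then*
$$|I|\le CW_0^{\gamma/2}.$$

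P r o o f. Write $a(t,h)$ and $b(t,h)$ for the second and third components, and $\theta(t,h)$ for the first control. Constants below depend only on $M$ and $\gamma$. On $I$,

$$\dot a\ge(1-\theta)h,\qquad\dot b\ge-\theta h. \tag{20}$$

For $h=0$ we have $\dot x_6\ne0$ a.e., so every level set of $x_6$ is null. Hence $a(\cdot,0)$ is strictly increasing on $I$ and vanishes at most once there.

Let $W\le W_0$, and let $\varphi$ be a real function whose derivative is $\gamma$-Hölder with constant $2M$. For either choice of sign, the mean value theorem gives

$$\max_{|h|\le2W}|\varphi(h)|\le7\max\{|\varphi(\pm W)|,|\varphi(\pm2W)|\}+24MW^{1+\gamma}. \tag{21}$$

*Step 1: choice of a scale.* By (20), the four functions
$$a(\cdot,W),\quad a(\cdot,2W),\quad b(\cdot,-W),\quad b(\cdot,-2W)$$
are nondecreasing on $I$. Let $m_W(t)$ be the maximum of their absolute values, and let $\mu_W=W^{1+\gamma/2}$.

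Fix $t\in I$ with $a(t,0)\ne0$. Then $m_W(t)\ge\mu_W$ for small $W$, whereas $m_{W_0}(t)<\mu_{W_0}$. So for some $W=2^{-j}W_0$, $j\ge1$, we have $m_W(t)\ge\mu_W$ and $m_{2W}(t)<\mu_{2W}$. By (21) at scale $2W$, the time $t$ belongs to
$$T_W=\{t\in I\mid\mu_W\le m_W(t)\le C_1\mu_W\},\qquad C_1=21+72M.$$
It suffices to prove $|T_W|\le CW^{\gamma/2}$ and sum over $j$.

*Step 2: the estimate at one scale.* Write $\mu=\mu_W$. By monotonicity, $T_W$ is a union of at most eight intervals $J$. On each of them, one of the four functions has constant sign and absolute value at least $\mu$.

The four functions increase by at most $2C_1\mu$ on $J$. So (20) gives

$$\int_J(1-\theta(t,h))\,dt+\int_J\theta(t,-h)\,dt\le\frac{4C_1\mu}W,\qquad h\in\{W,2W\}. \tag{22}$$

By (21), we also have $|a|,|b|\le C\mu$ on $J\times[-2W,2W]$.

Suppose that the distinguished function is $a(\cdot,h^*)$, where $h^*\in\{W,2W\}$. Let $\varphi(h)=\int_J\theta a\,dt$. This is the increment of $x_4$ over $J$, so (21) applies to it. By (22),
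$$|\varphi(-W)|+|\varphi(-2W)|\le C\mu^2/W,\qquad|\varphi(h^*)|\ge\mu|J|-C\mu^2/W.$$
Now (21) yields
$$|J|\le C\Big(\frac\mu W+\frac{W^{1+\gamma}}\mu\Big)=2CW^{\gamma/2}.$$
If the distinguished function is $b(\cdot,-h^*)$, use the increment $\int_J(1-\theta)b\,dt$ of $x_5$ and exchange the two signs of $h$. □

**Theorem 6.2.** (a) *Let $\sigma\equiv1/2$ in* (19)*, so that the system is autonomous and real-analytic. Consider the relaxed path $z_h=\frac{1+h}2e_1$, $|h|\le1$. For no $\gamma\in(0,1]$ is $z$ a uniform limit of paths in $\mathcal S$ that are bounded in $C^{1,\gamma}$.*

(b) *For a suitable $\sigma\in C^\infty$, the pair $(e_1,0)$ is a second-order variation of* (19) *at $\bar x=0$, but for no $\gamma\in(0,1]$ is there a $C^{1,\gamma}$ path $x:[0,h_1)\to\mathcal S$ with $x_0=0$ and $x_0'=e_1$.*

P r o o f. (a) Suppose that such paths $x^N$ exist. Their first components are constant in time and, by the Arzelà–Ascoli theorem, converge to $(1+h)/2$ in $C^1$. For large $N$ we can therefore use $x_1-1/2\in[-1/4,1/4]$ as the parameter. The derivatives still have a common Hölder constant $M$.

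Choose $W_0\le1/8$ with $CW_0^{\gamma/2}<1$. For large $N$, the second and third components are smaller than $W_0^{1+\gamma/2}$ in absolute value. Lemma 6.1 with $I=[0,1]$ gives a contradiction.

(b) Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[1,3/2]$ and supported in $(7/8,7/4)$. Put
$$\sigma_j=2^{-j^2},\qquad\sigma(t)=\sum_{j\ge1}\sigma_j\chi(2^jt).$$
Then $\sigma\in C^\infty$, and $\sigma=\sigma_j$ on an interval $I_j$ of length $2^{-j-1}$. Since $he_1\in\mathcal S^{rel}$ for $h\in[0,1]$, the pair $(e_1,0)$ is a second-order variation.

Suppose that a path as in the statement exists. Near $0$ we can parametrize it by its first component. Its second and third components are then bounded by $Mh^{1+\gamma}$, where $M$ is a Hölder constant of its derivative. For large $j$,
$$M(2\sigma_j)^{1+\gamma}<(\sigma_j/2)^{1+\gamma/2}.$$
So Lemma 6.1 applies with $I=I_j$, $\sigma_0=\sigma_j$ and $W_0=\sigma_j/2$. It gives $2^{-j-1}\le C\,2^{-\gamma j^2/2}$, which is false for large $j$. □

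**Remark 6.3.** Assertion (b) also holds for a system with convex velocity sets. Delete $x_6$ and $v_3$ from (19), and replace $\sin^2x_6$ by $\sin^4x_1$. Then $\operatorname{dist}(0,F(t,he_1))\le h^4$, so $(e_1,0)$ is still a second-order variation. In Lemma 6.1 the function $a(\cdot,0)$ is still strictly increasing, and the rest of the proof is unchanged.

For two parameters, consider the following real-analytic system in $\mathbb C^3\times\mathbb R$, with controls $u\in\mathbb C$, $|u|\le1$, and $v\in\{-1,1\}$:

$$\dot x_1=0,\qquad\dot x_2=x_1+u\,\overline{x_1},\qquad\dot x_3=u\sin^2x_4,\qquad\dot x_4=v. \tag{23}$$

It satisfies (H). Identify $[-1,1]^2$ with a square in $\mathbb C$. Each constant $z_h=(h,0,0,0)$ is a relaxed trajectory, obtained with $v=0$ and $u=-h/\bar h$ (any $u$ if $h=0$).

**Theorem 6.4.** *The family $z$ is not a $C^1$ limit of families of trajectories of* (23).

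P r o o f. Let $x_h$ be a $C^1$ family of trajectories, with controls $(u_h,v_h)$, sufficiently close to $z$ in $C^1$. Its first component is $C^1$-close to the identity. It therefore has an interior zero, near which it is a diffeomorphism.

Use this component as the parameter $h$ near $0$. Let $P(h)$ be the increment of $x_2$ over $[0,1]$. Closeness to $z$ ensures $|DP(0)|<1$.

As $h\to0$, the third and fourth components converge uniformly. So every weak\* cluster point $u$ of $u_h$ satisfies $(u-u_0)\sin^2x_4=0$ a.e., where $x_4$ is taken at $h=0$. Since $|\dot x_4|=1$, we have $\sin x_4\ne0$ a.e. Hence $u_h\to u_0$ weakly\*, and
$$P(h)=h+c\,\bar h+o(|h|),\qquad c=\int_0^1u_0\,dt.$$
Thus $|DP(0)|=1+|c|\ge1$, a contradiction. □

**Corollary 6.5.** *Let $d\ge1$ and $s\ge0$, and let $C^s$ denote the Hölder space when $s$ is not an integer. The following are equivalent.*

(i) *For every system satisfying* (H), (IPC) *and* (CQ)*, every $C^\infty$ family $[-1,1]^d\to\mathcal S^{rel}$ is a $C^s$ limit of families in $\mathcal S$.*

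(ii) *Either $s<1$, or $s=d=1$.*

P r o o f. Uniform convergence with bounded derivatives implies convergence in $C^s$ for every $s<1$. So (ii) implies (i), by Theorem 5.1. Theorem 6.2(a) excludes $s>1$, and Theorem 6.4 excludes $s=1$, $d\ge2$. In both cases the family is taken to be independent of the remaining parameters. □
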